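\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\begin{document}

\title{Transition from Poisson to Wigner--Dyson Statistics near the Spectral Edge of the Two--Body Embedded Gaussian Unitary Ensemble for Four Fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study four spinless fermions which occupy $l$ degenerate orbitals and interact through a Gaussian random two--body force of unitary symmetry, in the limit $l\to\infty$. The Hamiltonian has no one--body term and no adjustable parameter. We prove that its local level statistics changes with excitation energy, at the level number $\nu_c\approx l/300$. Our results cover the level numbers $\nu$ from an arbitrarily small power of $l$ up to a power slightly larger than one. In this range the statistics is Poissonian for $\nu\ll\nu_c$ and that of the GUE for $\nu\gg\nu_c$. For fixed $\nu/\nu_c$ it is given by the Rosenzweig--Porter crossover with parameter $(\nu/\nu_c)^{4/3}$. If $\nu$ lies a power of $l$ below $\nu_c$, the eigenstates near the given energy each have a finite overlap with one product of two pair states. If $\nu$ lies a power of $l$ above $\nu_c$, all such overlaps vanish. The proof treats the exclusion principle as an interaction between two pairs and controls the resulting multiple--scattering series to all orders.
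\end{abstract}

\section{Introduction}

Canonical random--matrix theory describes the level fluctuations of many interacting systems, although it ignores the few--body nature of their forces~\cite{bro81}. The embedded ensembles of Mon and French~\cite{mon75} were designed to test whether that omission matters. In the unitary version EGUE($k$), $m$ fermions in $l$ degenerate orbitals interact through a random $k$--body force. One would like to know whether, as $l\to\infty$, the level fluctuations ever differ from those of the GUE and, if so, how one type of statistics turns into the other.

Benet, Rupp and Weidenm\"uller~\cite{brw} argued that Wigner--Dyson statistics holds for $2k>m$, begins to fail at or near $2k=m$, and gives way to Poisson statistics and Fock--space localization for $k\ll m$. The intermediate regime was beyond their methods, and they left the edge of the spectrum aside. Srednicki~\cite{sre02} pointed out a gap in the argument for Poisson statistics; see also the review~\cite{bw03}. Numerical work shows canonical fluctuations at the centre of the spectrum but anomalies near its ends, in the spacings~\cite{flo01}, the wave functions~\cite{joh98,kap00} and the extreme level~\cite{car22}. For related many--body models, rigorous results include a local law on mesoscopic scales for the Sachdev--Ye--Kitaev model~\cite{ben26} and Poisson statistics in the localized regime of the quantum sun model~\cite{der25}.

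In this paper we treat the two--body ensemble at the point $2k=m$, that is, EGUE(2) with $m=4$. We show that Poisson statistics, Wigner--Dyson statistics and the whole crossover between them occur in the lower part of its spectrum, and we calculate the position of the transition. The mechanism is as follows. The four fermions form two pairs, each in an eigenstate of the two--particle problem. The exclusion principle dresses such a state strongly but leaves it a weight $Z\approx0.011$. The dressed states are coupled by matrix elements of order $l^{-2}$. At a distance $\delta$ from the edge their spacing is of order $l^{-4}\delta^{-2}$. They therefore begin to mix at $\delta\sim1/l$, after a number of levels of order $l$.

Several ingredients have antecedents. Comparing coupling and spacing is the usual criterion for the onset of many--body chaos in the presence of a mean field~\cite{abe90}. The closest rigorous work is that of Lee and Schnelli~\cite{lee16}, who proved partial localization of the extreme eigenvectors of deformed Wigner matrices whose level density vanishes rapidly at the edge. Our condition $Z>0$ is the analogue of theirs. The change of energy variable in Section~\ref{eff} is that of free compression~\cite{nic96}. The convergence criterion for our series is suggested by the spectral radius formula of Haagerup and Larsen~\cite{haa00}, and the use of long centred words in Haar unitaries follows Bordenave and Collins~\cite{bor24}. Poisson statistics for a tensor product of two independent random unitaries was proved in Ref.~\cite{tko12}. The main difficulty here is that the Hamiltonian contains only about as many random variables as it has levels, while its effective matrix elements are needed to better than one level spacing.

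The results are stated in Section~\ref{def}. Section~\ref{eff} introduces the effective interaction between pair states, and Section~\ref{free} describes the spectrum of two free pairs. The problem is reduced to the Rosenzweig--Porter ensemble in Section~\ref{red}, and the proofs are completed in Section~\ref{cases}. Conclusions follow in Section~\ref{con}. The central diagrammatic estimate is proved in the Appendix.

\section{Definitions and Results}
\label{def}

\subsection{Definitions}

Let $V=\wedge^2\mathbb C^l$ be the two--particle space, of dimension $n={l\choose2}$. Let $A_\alpha^\dagger$ create the two--particle Slater determinant $\alpha$, and let $W$ be a GUE matrix on $V$ with $\overline{|W_{\alpha\beta}|^2}=1/n$. Our ensemble is
\[
H=\sum_{\alpha\beta}W_{\alpha\beta}A_\alpha^\dagger A_\beta
\quad\mbox{on}\quad\wedge^4\mathbb C^l ,\qquad N={l\choose4}.
\]
Its levels are $E_1\le\dots\le E_N$, with normalized eigenvectors $\psi_\nu$.

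The eigenvalues of $W$ are $\lambda_1<\dots<\lambda_n$. Its eigenvectors $\phi_i$ may be taken as the columns of a Haar unitary $U$, independent of the eigenvalues. Let $\mathcal S$ be the symmetric part of $V\otimes V$, of dimension $N'=n(n+1)/2$. For $i\le j$, the symbol $e=(i,j)$ denotes both the index pair and the normalized symmetrization of $\phi_i\otimes\phi_j$. These vectors form an eigenbasis of $D=W\otimes1+1\otimes W$ in $\mathcal S$, with eigenvalues $D_e=\lambda_i+\lambda_j$.

The space $\wedge^4\mathbb C^l$ is a subspace of $\mathcal S$. Let $P$ be the projector onto it. The six pairs of particles contribute equally to matrix elements between antisymmetric states, so
\begin{equation}
H=3PDP ,\qquad p:=N/N'=\tfrac13+O(1/l).
\end{equation}
We call $Pe/\|Pe\|$ a \emph{pair state}. It is obtained by creating the two pairs $\phi_i$ and $\phi_j$ from the vacuum.

Let $I_k$ be the average of $(4+\lambda+\lambda')^{-k}$ over two independent semicircular variables on $[-2,2]$. After one integration, and with $u=\lambda+2$,
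\begin{align*}
I_1&=2-\frac1{4\pi}\int_0^4u\sqrt{16-u^2}\,du=2-\frac{16}{3\pi},\\
I_2&=-\frac12+\frac1{4\pi}\int_0^4(u+2)\sqrt{\frac{4-u}{4+u}}\,du=\frac2\pi-\frac12 .
\end{align*}
We put
\begin{equation}
Z=3-\frac{2I_2}{I_1^2}=0.01096\ldots,\qquad E_*=-12+\frac{3(1-p)}{I_1}.
\end{equation}
We fix $\varepsilon>0$ and consider deterministic energies
\begin{equation}
\label{range}
E=E_*+Z\delta,\qquad n^{-2/3+\varepsilon}\le\delta\le n^{-1/2+c_0},\qquad c_0=10^{-4}.
\end{equation}
The density of the sums $D_e$ at $-4+\delta$ and the transition parameter are
\begin{equation}
\rho=\frac{n^2\delta^2}{16\pi},\qquad\Lambda=\frac{4\rho^2}{ZI_1^2n^2}.
\end{equation}

\subsection{The Limiting Ensemble}

Let $\xi_1,\dots,\xi_J$ be distinct real numbers and $Y$ a $J\times J$ GUE matrix with $\overline{|Y_{kk'}|^2}=1$. The eigenvalues of $\diag(\xi)+\sqrt\Lambda\,Y$ form a determinantal process with kernel~\cite{bre96,joh01,kat10}
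\begin{equation}
\label{kernel}
\mathcal K(x,y)=\sum_k p_\Lambda(x-\xi_k)\int p_\Lambda(u)\prod_{j\ne k}\frac{y+iu-\xi_j}{\xi_k-\xi_j}\,du ,
\end{equation}
where $p_\Lambda$ is the centred Gaussian density of variance $\Lambda$.

The \emph{Rosenzweig--Porter process} with parameter $\Lambda$ is defined in two steps. One first draws $\xi$ from the Poisson process of unit density on the line. One then draws the determinantal process with kernel (\ref{kernel}), the product being taken in order of increasing $|\xi_j|$. Convergence is checked in Section~\ref{cases}. This is the local limit of the model of Ref.~\cite{ros60}, whose two--point function was studied in Refs.~\cite{guh96}.

\subsection{Results}

\begin{theorem}
\label{levels}
Let $l\to\infty$ with $E$ in the range (\ref{range}). The point process of the unfolded levels $\rho(E_\nu-E)/Z$ converges in distribution
\begin{itemize}
\item[(a)] to the Poisson process of unit density, if $\Lambda\to0$;
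\item[(b)] to the Rosenzweig--Porter process with parameter $\Lambda_0$, if $\Lambda\to\Lambda_0\in(0,\infty)$;
\item[(c)] to the determinantal process with kernel $\sin\pi(x-y)/\pi(x-y)$, if $\Lambda\to\infty$.
\end{itemize}
The number $\nu$ of levels below $E$ is $(1+o(1))\,n^2\delta^3/48\pi$ in probability. Hence $\Lambda=(1+o(1))(\nu/\nu_c)^{4/3}$ with
\[
\nu_c=\frac{(64\pi^2ZI_1^2)^{3/4}}{48\pi}\sqrt n\approx0.0033\,l .
\]
\end{theorem}

\begin{theorem}
\label{states}
Let $E$ lie in the range (\ref{range}). Consider the eigenstates whose unfolded levels lie in a fixed bounded interval. With probability tending to one, the following holds.
\begin{itemize}
\item[(a)] If $\Lambda\le l^{-\varepsilon}$, each of them has squared overlap $Z+o(1)$ with one pair state and $o(1)$ with every other.
\item[(b)] If $\Lambda\ge l^{\varepsilon}$, their largest overlap with any pair state is $o(1)$.
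\end{itemize}
\end{theorem}

\section{The Effective Interaction}
\label{eff}

\subsection{Elimination of Distant States}

An \emph{array} is a family of complex numbers $a_{ij}=a_{ji}$, $1\le i,j\le n$. It acts on $V\otimes V$, and on $\mathcal S$, by multiplying $\phi_i\otimes\phi_j$ with $a_{ij}$. Products of arrays are thus taken entry by entry. We write $\langle a\rangle=n^{-2}\sum_{ij}a_{ij}$ and $\|a\|_2^2=\langle|a|^2\rangle$. On $\mathcal S$ we define the traceless operator $b=P/p-1$. It obeys
\begin{equation}
\label{bsq}
b^{-1}=\frac P{1-p}-1,\qquad b^2=c_1+c_2b,\qquad c_1=\frac{1-p}p,\quad c_2=\frac{1-2p}p .
\end{equation}
For an array $a$, the \emph{effective interaction} is
\begin{equation}
\label{series}
K(a)=(b^{-1}-a)^{-1}=\sum_{t\ge0}b(ab)^t .
\end{equation}

Let a set of pairs $e$ be given, called the \emph{window}, with projector $\Pi$. Let $g(\omega)$ be the array which vanishes in the window and equals $(\lambda_i+\lambda_j-\omega)^{-1}$ elsewhere. We define
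\begin{equation}
\label{defs}
\begin{gathered}
F(\omega)=1/\langle g\rangle,\qquad a(\omega)=Fg-1,\qquad h(\omega)=3\omega+3(1-p)F,\\
M(\omega)=\Pi\,\bigl[D-\omega-FK(a(\omega))\bigr]\,\Pi .
\end{gathered}
\end{equation}
The matrix $M$ acts on the window. We write $n_\pm$ for the numbers of positive and negative eigenvalues of a Hermitean matrix.

\begin{lemma}
\label{alg}
Suppose that on a real interval of $\omega$ the array $g$ is finite, $F>0$, and $ab$ has spectral radius less than one.

(i) If $\omega$ is not an eigenvalue of $D$, then
\[
\#\{\nu:E_\nu<h(\omega)\}=\#\{e\mbox{ outside the window}:D_e<\omega\}+n_-(M(\omega)).
\]

(ii) If $H\psi=h(\omega)\psi$ and $u=\Pi\psi$, then
\[
Mu=0,\qquad\psi=u+FgKu,\qquad\tfrac13h'(\omega)\|\psi\|^2=-\langle u|M'(\omega)|u\rangle .
\]
\end{lemma}

\begin{proof}
Put $A=D-\omega$ and $c=(1-p)F$. Then $(FK)^{-1}=P/c-g$, and $(H-h)/3=PAP-c$ on the range of $P$.

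(i) The matrix $b^{-1}-\tau a$ is invertible for $0\le\tau\le1$. Hence $n_-(K)=n_-(b)=N'-N$. We evaluate the inertia of
\[
\begin{pmatrix}A^{-1}&P\\P&c\end{pmatrix}\mbox{ on }\mathcal S\oplus P\mathcal S,\qquad
\begin{pmatrix}(FK)^{-1}&\Pi\\\Pi&\Pi A\Pi\end{pmatrix}\mbox{ on }\mathcal S\oplus\Pi\mathcal S
\]
with either of the two Schur complements. This gives
\begin{align*}
n_+(A)+\#\{E_\nu<h\}&=N+n_-(P/c-A^{-1}),\\
N'-N+n_-(M)&=n_-(\Pi A\Pi)+n_-(P/c-A^{-1}).
\end{align*}
Subtraction proves (i).

(ii) From $PA\psi=c\psi$ we get $(P/c-g)A\psi=u$, that is, $A\psi=FKu$. The components inside and outside the window give the first two equations. Now keep $u$ fixed and vary $\omega$. The vector $\Psi=u+FgKu=PFKu/c$ lies in the range of $P$ and satisfies $A\Psi=FKu+Mu$. Thus $\frac13(H-h)\Psi=PMu$. We differentiate and take the scalar product with $\psi$.
\end{proof}

\subsection{Size of the Matrix Elements}

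We fix a small $\kappa>0$ and use the norm
\[
\tn a=\max\Bigl\{\|a\|_2,\ \max_i\frac1n\sum_j|a_{ij}|,\ \frac1n\sum_i|a_{ii}|,\ n^{\kappa-1}\Bigl(\sum_i\max_j|a_{ij}|^2\Bigr)^{1/2}\Bigr\}.
\]
It is monotone in $|a_{ij}|$ and bounded by $n^{\kappa-1}\sum_{ij}|a_{ij}|$. Given constants $C_0$ and $\theta<1$, we call an array \emph{admissible} if
\[
\langle a\rangle=0,\qquad 2\|a\|_2^2\le\theta^2,\qquad\tn a\le C_0 .
\]
Individual entries of an admissible array may be as large as $n^{1-\kappa}$. In the next statement the arrays are deterministic and only $U$ is random. ``Overwhelming probability'' means probability at least $1-n^{-A}$ for every fixed $A$ and large $n$.

\begin{proposition}
\label{key}
Let $a(z_1,z_2)$ be analytic and admissible for $|z_1|,|z_2|\le1$. With overwhelming probability, for all $|z_1|,|z_2|\le\frac12$, the spectral radius of $ab$ is less than one and
\[
\max_{e,e'}|K(a)_{ee'}|\le n^{2\kappa-1}.
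\]
\end{proposition}

The proof is given in the Appendix. We write $X\prec X'$, or $X=O_\prec(X')$, if $|X|\le n^{C\kappa}X'$ with probability tending to one, simultaneously for all indices involved. Here $C$ is an absolute constant.

Let $a$ be admissible and let $\chi$ be any array. We move $a$ by a small constant multiple of $(\chi-\langle\chi\rangle)/\tn\chi$. This preserves admissibility with slightly larger constants. Cauchy's estimate for the derivative of $K$ gives, with overwhelming probability,
\begin{equation}
\label{flat}
(K\chi K)_{ee'}=\langle\chi\rangle(K^2)_{ee'}+O_\prec(\tn\chi/n).
\end{equation}
Moreover $K=b(1+aK)=(1+Ka)b$, so that Eq.~(\ref{bsq}) yields
\[
K^2=c_1(1+Ka+aK+Ka^2K)+c_2(K+KaK).
\]
Inserting Eq.~(\ref{flat}) we obtain the sum rule
\begin{equation}
\label{ward}
(1-c_1\langle a^2\rangle)(K^2)_{ee'}=c_1\delta_{ee'}+O_\prec\Bigl(\frac{1+|a_e|+|a_{e'}|+\tn{a^2}}n\Bigr).
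\end{equation}

\section{The Spectrum of Two Free Pairs}
\label{free}

\subsection{The Window}

We put $x_i=\lambda_i+2$, $\omega_0=-4+\delta$, and
\[
r=n\delta^{3/2},\qquad\Delta=\delta/r,\qquad\Delta_0=\Delta r^{-1/2}.
\]
Of the order of $r$ eigenvalues have $x_i\le\delta$. Their typical spacing is $\Delta$, and $\rho=r/16\pi\Delta$. We choose $L$ such that, for some fixed $\sigma>0$,
\begin{equation}
\label{Lcond}
n^\sigma\le L\le r^{1/12},\qquad\Lambda\le L^{1/20}.
\end{equation}
In the range (\ref{range}), $L=r^{1/12}$ is always possible for large $l$. Note that $\rho/n\le CL^{1/40}$, and that $\delta$, $1/l$ and $1/n\delta$ are all less than $L^{-2}$. We put $T=L^{1/10}$. We take $\kappa$ so small that each of the finitely many factors $n^{C\kappa}$ below is less than $L^{1/100}$.

The window consists of the pairs with $|D_e-\omega_0|\le L/\rho$. We label them $e_k=(i_k,j_k)$, $k=1,\dots,J$, and put $\zeta_k=\rho(D_{e_k}-\omega_0)$. The pairs with $x_i,x_j\le4\delta$ form the \emph{corner}. Observe that $L/\rho\ll\Delta_0$.

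We use the following known properties of the GUE. First~\cite{eyy},
\begin{equation}
\label{rigid}
\lambda_i-\lambda_i^{\rm cl}\prec n^{-2/3}\min(i,n+1-i)^{-1/3},\qquad
\sum_i\frac1{\lambda_i-z}-n\,m_{\rm sc}(z)\prec\frac1\Delta
\end{equation}
for $\mathrm{Im}\,z=\Delta$ and $|\mathrm{Re}\,z|\le3$. Here $\lambda_i^{\rm cl}$ are the quantiles and $m_{\rm sc}$ is the Stieltjes transform of the semicircle. In particular $x_1\ge-o(\delta)$. Second, the eigenvalues form a determinantal process with a positive semidefinite kernel $\mathcal K_n$. By Hadamard's inequality, every correlation function is bounded by the product of the densities. Third, the density is at most $C/\Delta$ for $x\le4\delta$. It equals $(1+o(1))n\sqrt x/\pi$ for $\tau\delta\le x\le4\delta$ and fixed $\tau>0$~\cite{agz,got05}.

\begin{lemma}
\label{gue}
With probability tending to one, the following holds.

(a) $J=(2+o(1))L$.

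(b) The $2J$ indices $i_k,j_k$ are distinct. Each of the corresponding eigenvalues has distance at least $\Delta_0$ from all other eigenvalues.

(c) The sums of $|D_e-\omega_0|^{-1}$ and of $|D_e-\omega_0|^{-2}$ over the corner, with the window omitted, are $O_\prec(\rho)$ and $O_\prec(\rho^2/L)$.

(d) Every interval of length $\Delta$ below $4\delta$ contains $O_\prec(1)$ of the $x_i$.
\end{lemma}

\begin{proof}
Statement (d) follows from (\ref{rigid}). For the other statements we may count only eigenvalues with $x_i\ge-\tau\delta$, with $\tau$ small and fixed. The mean density of the sums $D_e$ in the corner is then at most $C\delta/\Delta^2\le C\rho$. Markov's inequality gives (c).

The expected number of window pairs with a third eigenvalue within $\Delta_0$ of a member is at most $CL\Delta_0/\Delta\to0$. This also excludes two window pairs with a common index. A window pair with $|\lambda_i-\lambda_j|<\Delta_0$ requires an eigenvalue within $\Delta_0$ of $\omega_0/2$, which has probability $O(\Delta_0/\Delta)$. This proves (b).

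For (a), note that half the integral of the product of two densities over the window is
\[
(1+O(\tau)+o(1))\,\frac L\rho\,\frac{n^2}{\pi^2}\int_0^\delta\sqrt{x(\delta-x)}\,dx=(2+O(\tau)+o(1))L .
\]
The second factorial moment of $J$ is at most the square of this number, plus $O(L^2/r)$ from pairs with a common index. It remains to show that the exchange term $\mathcal K_n^2$ is negligible in $\overline J$. If $\varphi$ is the normalized $n$th Hermite function, the Christoffel--Darboux formula reads
\begin{align*}
\mathcal K_n(\lambda,\lambda')&=\frac{\varphi(\lambda)\varphi'(\lambda')-\varphi'(\lambda)\varphi(\lambda')}{n(\lambda-\lambda')}-\frac{\varphi(\lambda)\varphi(\lambda')}2,\\
\mathcal K_n(\lambda,\lambda)&=\varphi'(\lambda)^2/n+n(1-\lambda^2/4)\varphi(\lambda)^2 .
\end{align*}
The second line bounds $\varphi$ and $\varphi'$ by the density. The first then gives $|\mathcal K_n|\le C_\tau/r\Delta$ when $x$, $x'$ and $|x-x'|$ all exceed $\tau\delta$. The rest of the window contributes $O(\tau L)$. Since $\tau$ is arbitrary, Chebyshev's inequality gives (a).
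\end{proof}

We call the list of window pairs, together with all eigenvalues other than the $\lambda_{j_k}$, the \emph{data}. The data are \emph{good} if they arise from some configuration obeying (\ref{rigid}) and Lemma~\ref{gue}.

\begin{lemma}
\label{unif}
Given good data, the law of $(\zeta_1,\dots,\zeta_J)$ is within $o(1)$, in total variation, of the uniform law on $[-L,L]^J$.
\end{lemma}

\begin{proof}
When $\zeta$ varies over the cube, each $\lambda_{j_k}$ moves by at most $2L/\rho\ll\Delta_0$. By (b), neither the order of the eigenvalues nor the list of window pairs changes. The bounds (\ref{rigid}) and (b)--(d) persist up to constant factors.

The conditional law is therefore the GUE density restricted to the cube. Its logarithmic derivative with respect to $\lambda_j$, $j=j_k$, is $-n\lambda_j+2\sum_{i\ne j}(\lambda_j-\lambda_i)^{-1}$. By (b) and (d), replacing the sum by $\mathrm{Re}\sum_i(\lambda_j+i\Delta-\lambda_i)^{-1}$ costs $O_\prec(1/\Delta_0)$. Since $x_j$ is of order $\delta$, what remains is $O_\prec(1/\Delta)$ by (\ref{rigid}). The logarithm of the density thus varies over the cube by $O_\prec(JL/\rho\Delta_0)=O_\prec(L^2r^{-1/2})=o(1)$.
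\end{proof}

From now on we condition on good data and take $\zeta$ to be exactly uniform. It is independent of $U$.

\subsection{The Array $a(\omega)$}

Let $\omega$ be complex with $|\omega-\omega_0|\le4T/\rho$. By (c) and (d), the part $g^c$ of $g$ in the corner obeys
\[
\max|g^c_{ij}|\le2\rho/L,\qquad\tn{g^c}\prec\rho/(n\sqrt L).
\]
Outside the corner, $|g_{ij}|\le C\min\{1/\delta,(n/\max(i,j))^{2/3}\}$. Consequently
\begin{equation}
\label{gnorm}
\tn g\le C,\qquad\tn{g^2}\prec\frac{\rho^2}{nL^{3/2}}+\frac1\delta\le CnL^{-1.45}.
\end{equation}

To evaluate $\langle g(\omega_0)\rangle$, let $y_i-2$ be any point of the $i$th quantile interval of the semicircle. Outside the corner,
\[
g_{ij}=\frac1{y_i+y_j}+\frac\delta{(y_i+y_j)^2}+O\Bigl(\frac{|x_i-y_i|+|x_j-y_j|}{(y_i+y_j)^2}+\frac{\delta^2}{(y_i+y_j)^3}\Bigr).
\]
By (\ref{rigid}) the error contributes $O_\prec(1/n+\delta^2)$ to the mean. Averaging the $y_i$ over their intervals turns the main terms into integrals. The corner contributes $O_\prec(\delta^2)$ to both the sum and the integrals. The squares are treated in the same way, and there the corner contributes $O_\prec(\rho^2/n^2L+\delta)$. Thus
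\[
\langle g(\omega_0)\rangle=I_1+I_2\delta+O_\prec(1/n+\delta^2),\qquad
\langle g^2\rangle,\ \langle|g|^2\rangle=I_2+O_\prec(L^{-0.95}).
\]
It follows that
\[
2\|a(\omega)\|_2^2\to2(I_2/I_1^2-1)=1-Z .
\]
Hence $a(\omega)$ is admissible. This is where we need $Z>0$. Since $h'=3-3(1-p)\langle g^2\rangle/\langle g\rangle^2$, we also have
\begin{equation}
\label{hmap}
h(\omega_0)=E+O_\prec(1/n+\delta^2),\qquad h'(\omega)=Z+O_\prec(L^{-0.95}).
\end{equation}

\section{Reduction to the Rosenzweig--Porter Ensemble}
\label{red}

\subsection{An Auxiliary Invariance}

We change the array slightly, so that it acquires a unitary invariance and no longer depends on $\zeta$. Put $s=\lfloor L^6\rfloor$. We choose disjoint blocks of indices $B_k\ni j_k$ and $B_k'\ni i_k$, each of size $s$. The blocks are filled up with indices for which $2\delta\le x_i\le3\delta$. There are enough of these, because $Js\ll r$.

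For every index in a block we replace $x_i$ by $3\delta$. The window is then empty. Let $\tilde g,\tilde F,\tilde a,\tilde h$ be the quantities (\ref{defs}) for the modified eigenvalues at $\omega_0$. They depend only on the data. The bounds (\ref{gnorm}) hold for $\tilde g$ as well.

A row belonging to an added index contributes $O(1/\Delta)$ to $\sum|g_{ij}(\omega_0)-\tilde g_{ij}|$. By (b) and (d), a row $i_k$ or $j_k$ contributes $O_\prec(1/\Delta_0)$. The total is $O_\prec(L\rho r^{-1/2})=O_\prec(\rho L^{-5})$. In particular $\tilde a$ is admissible and $\tilde h=h(\omega_0)+o(1/\rho)$. Together with $\partial_\omega a=F'g+Fg^2$ and (\ref{gnorm}), this gives
\[
\tn{a(\omega)-\tilde a}+|F(\omega)-\tilde F|\prec\vartheta:=\frac T\rho\Bigl(\frac{\rho^2}{nL^{3/2}}+\frac1\delta\Bigr)\le\frac1L .
\]

We apply Proposition~\ref{key} to the family
\[
\tilde a+z_2\,\frac{a(\omega_0+4Tz_1/\rho)-\tilde a}{n^{C\kappa}\vartheta}
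\]
and use the Schwarz lemma in $z_2$. Write $K=K(a(\omega))$ and $\tilde K=K(\tilde a)$. Uniformly for $|\omega-\omega_0|\le2T/\rho$, the spectral radius of $a(\omega)b$ is less than one, and
\begin{equation}
\label{close}
K_{ee'},\ \tilde K_{ee'}\prec1/n,\qquad\rho\,(FK-\tilde F\tilde K)_{ee'}\prec\rho\vartheta/n\le CL^{-1.35}.
\end{equation}
So Lemma~\ref{alg} applies. Cauchy's estimate also gives, in operator norm,
\begin{equation}
\label{Mprime}
M'(\omega)=-1+o(1)\qquad\mbox{for }|\omega-\omega_0|\le T/\rho .
\end{equation}

\subsection{The Non--Diagonal Elements}

Put $\sigma_0^2=c_1/(1-c_1\langle\tilde a^2\rangle)$. This number tends to $2/Z$. For window states $\tilde a_e=O(1/\delta)$, so Eqs.~(\ref{ward}) and (\ref{gnorm}) give
\begin{equation}
\label{Ksq}
(\tilde K^2)_{ee'}=\sigma_0^2\delta_{ee'}+O_\prec(L^{-1.45}).
\end{equation}

Fix $k$ and two window states $e,e'$ different from $e_k$. For $i\in B_k'$ let $\chi_i$ be the array projecting onto the $s$ states formed from $\phi_i$ and $\phi_j$, $j\in B_k$. Put
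\[
Q_i=(\tilde K\chi_i\tilde K)_{ee'}-\frac{2s}{n^2}(\tilde K^2)_{ee'} .
\]
For every choice of signs, $\tn{\sum_i\pm\chi_i}\le Cn^{\kappa-1}s$. By Eq.~(\ref{flat}), $\sum_i\pm Q_i\prec s/n^2$ with overwhelming probability. For independent random signs, the Paley--Zygmund inequality gives $|\sum\pm Q_i|^2\ge\frac12\sum|Q_i|^2$ with probability at least $1/12$. Hence $\sum|Q_i|^2\prec s^2/n^4$ with overwhelming probability.

Permuting the vectors $\phi_i$, $i\in B_k'$, leaves $\tilde K$, $e$ and $e'$ unchanged. The $Q_i$ are therefore exchangeable. Markov's inequality and a union bound over the at most $J^3$ choices of $k,e,e'$ give $Q_{i_k}\prec L^{3/2}s^{1/2}/n^2$. We conclude that for $k',k''<k$
\begin{equation}
\label{gram}
(\tilde K\chi_{i_k}\tilde K)_{e_{k'}e_{k''}}=\frac{2s\sigma_0^2}{n^2}(1+\Theta_k)_{k'k''},\qquad(\Theta_k)_{k'k''}\prec L^{-1.45}.
\end{equation}

Let $V_k$ be the span of the $\phi_j$ with $j\in B_k$. We condition on all $V_k$ and on the vectors $\phi_i$ with $i\notin\bigcup_kB_k$. This fixes the operator $\tilde K$. The vectors $\phi_{j_k}$ remain independent and uniform on the unit spheres of the $V_k$. We reveal them in turn.

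For $k'<k$ we have $\tilde K_{e_ke_{k'}}=\langle\phi_{j_k}|v_{kk'}\rangle$, with vectors $v_{kk'}\in V_k$ that are known before $\phi_{j_k}$ is revealed. Their Gram matrix is (\ref{gram}). Let $o_{kk'}$ be the orthonormal vectors obtained from them by polar decomposition. Let $\varrho_k$ be an independent length such that $\varrho_k\phi_{j_k}$ is a standard complex Gaussian vector in $V_k$. Then
\[
Y_{kk'}=-\langle\varrho_k\phi_{j_k}|o_{kk'}\rangle,\qquad k'<k,
\]
are independent standard complex Gaussian variables, and
\[
\tilde K_{e_ke_{k'}}=-\frac{\sqrt2\,\sigma_0}n\,\frac{\sqrt s}{\varrho_k}\sum_{k''<k}Y_{kk''}\bigl((1+\Theta_k)^{1/2}\bigr)_{k''k'} .
\]
The sum differs from $Y_{kk'}$ by a conditionally Gaussian variable of variance at most $(\Theta_k^2)_{k'k'}\prec L^{-1.9}$. Also $\sqrt s/\varrho_k=1+O_\prec(L^{-3})$. We complete $Y$ to a GUE matrix by adding independent diagonal elements. Then, for $k\ne k'$,
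\begin{equation}
\label{offd}
-\rho\tilde F\tilde K_{e_ke_{k'}}=\sqrt{\Lambda'}\,Y_{kk'}+O_\prec(L^{-0.9}),\qquad
\Lambda'=\frac{2\rho^2\tilde F^2\sigma_0^2}{n^2}=(1+o(1))\Lambda .
\end{equation}

\subsection{The Diagonal Elements}

We do not need the distribution of the diagonal elements, because the uniform variables $\zeta_k$ absorb them. Put $y_0=\rho(E-\tilde h)/Z$. By (\ref{hmap}), $y_0\prec L^{1/20}$. For real $|y|\le T/2$ and $\omega=\omega_0+(y_0+y)/\rho$, we have
\begin{equation}
\label{unfold}
\rho\,(h(\omega)-E)/Z=y+o(1).
\end{equation}
By (\ref{close}) and (\ref{offd}), entry by entry,
\[
\rho M(\omega)=\diag(\zeta_k-d_k)+\sqrt{\Lambda'}\,Y-y+O_\prec(L^{-0.9}),
\]
where $d_k=y_0+\rho\tilde F\tilde K_{e_ke_k}+\sqrt{\Lambda'}\,Y_{kk}$. Since $d_k\prec L^{1/20}$, we may truncate $d_k$ to $[-T,T]$. The pair $(d,Y)$ is independent of $\zeta$.

Call $k$ \emph{inner} if $\xi_k=\zeta_k-d_k$ lies in $[-L+T,L-T]$. Whatever the value of $(d,Y)$, the indices are inner independently with probability $1-T/L$, and an inner $\xi_k$ is uniform on that interval. The restriction
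\begin{equation}
\label{RP}
X=\diag(\xi)+\sqrt{\Lambda'}\,Y
\end{equation}
to the inner indices is therefore exactly a Rosenzweig--Porter matrix. It has $(2+o(1))L$ independent uniform entries $\xi_k$, independent of the GUE matrix $Y$.

There are $O_\prec(T)$ other indices. Their block in $\rho M$ has an inverse of norm at most $2/L$, and its inertia does not depend on $y$. The non--diagonal entries of $\rho M$ are $O_\prec(L^{1/40})$. Eliminating this block thus leaves the Schur complement
\[
X-y+\mathcal E_y,\qquad\max|(\mathcal E_y)_{kk'}|\le L^{-0.8}.
\]

\subsection{Comparison of the Levels}

Let $\mathcal W=\diag(1+|\xi_k|L^{-0.55})$. With probability tending to one, $\|\sqrt{\Lambda'}\,Y\|\le L^{0.55}$. Then $\|\mathcal W(X-i)^{-1}\|\le C$. Moreover $\tr\,\mathcal W^{-2}\prec L^{0.55}$, so the squared Hilbert--Schmidt norm of $\mathcal E_y\mathcal W^{-1}$ is $O_\prec(L^{-1.6+1+0.55})$. Hence, uniformly in $y$,
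\begin{equation}
\label{rel}
\|\mathcal E_y(X-i)^{-1}\|=o(1).
\end{equation}

Let $u$ be a normalized eigenvector of $X+\tau\mathcal E_y$, $0\le\tau\le1$, with a bounded eigenvalue. By (\ref{rel}), $\|(X-i)u\|\le C$ and $\langle u|\mathcal E_y|u\rangle=o(1)$. Bounded eigenvalues thus move by $o(1)$ as $\tau$ goes from $0$ to $1$. For bounded $y$, the number $n_-(X-y+\mathcal E_y)$ therefore lies between the numbers of eigenvalues of $X$ below $y-o(1)$ and below $y+o(1)$.

By Lemma~\ref{alg}(i), this number differs from $\#\{E_\nu<h(\omega)\}$ by a constant independent of $y$. With Eq.~(\ref{unfold}) we arrive at the main result of this Section: \emph{on bounded intervals, the unfolded levels of $H$ agree with the eigenvalues of $X$ up to $o(1)$, with probability tending to one.}

Lemma~\ref{alg}(i) also shows that the number of levels below $E$ differs by at most $J$ from the number of pairs with $D_e<\omega_0$. By (\ref{rigid}) the latter is $(1+o(1))n^2\delta^3/48\pi$. This proves the last part of Theorem~\ref{levels}.

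\section{The Three Regimes}
\label{cases}

We realize the $\xi_k$ in Eq.~(\ref{RP}) as follows. Take the required number of points nearest to the origin from a Poisson process of unit density. Let $L'$ be the modulus of the next point, and rescale by $(L-T)/L'=1+o(1)$. It thus suffices to study the kernel (\ref{kernel}) for the points of a fixed Poisson configuration in $(-L',L')$, where $L'\to\infty$ and $\Lambda\ll L'$. Almost surely, with a constant depending on the configuration,
\begin{equation}
\label{disc}
\bigl|\#\{\xi_j\mbox{ between $0$ and }x\}-|x|\bigr|\le C(1+|x|)^{3/4},
\end{equation}
and the gaps near $x$ are at least $(1+|x|)^{-2}/C$.

\subsection{The Case of Bounded $\Lambda$}

By (\ref{disc}), $\sum1/\xi_j$ converges in order of increasing modulus. So $q_k(w)=\prod_{j\ne k}(1-w/\xi_j)$ converges locally uniformly as $L'\to\infty$. Separating the $O(1+|w|)$ factors with $|\xi_j|\le2|w|$ from the others, we find uniformly in $L'$
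\[
|q_k(w)|\le e^{C(1+|w|)^{3/2}},\qquad|q_k(\xi_k)|\ge e^{-C(1+|\xi_k|)^{3/2}}.
\]
The product in Eq.~(\ref{kernel}) equals $q_k(y+iu)/q_k(\xi_k)$, and the Gaussian factors dominate these bounds.

If $\Lambda\to\Lambda_0>0$, the kernel therefore converges locally uniformly, and the determinantal processes converge with it. This proves Theorem~\ref{levels}(b).

If $\Lambda\to0$, let $I$ be a bounded interval whose end points are not among the $\xi_j$. Since $q_k(\xi_j)/q_k(\xi_k)=\delta_{jk}$, both $\int_I\mathcal K(x,x)dx$ and $\int_I\int_I\mathcal K(x,y)\mathcal K(y,x)dxdy$ tend to the number of $\xi_j$ in $I$. The number of eigenvalues in $I$ has this limiting mean and vanishing variance. This proves Theorem~\ref{levels}(a).

\subsection{The Case $\Lambda\to\infty$}

We use steepest descent as in Refs.~\cite{joh01,cla19}. The argument is included because $\Lambda$ may diverge arbitrarily slowly. Put $S(w)=w^2/2\Lambda+\sum_j\ln(w-\xi_j)$. For $\mathrm{Im}\,w\ge\Lambda$, summation by parts and (\ref{disc}) give
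\begin{equation}
\label{Sprime}
S'(w)=\frac w\Lambda+\int_{-L'}^{L'}\frac{dx}{w-x}+O\Bigl(\frac{|w|^{3/4}}{\mathrm{Im}\,w}\Bigr).
\end{equation}
For $|w-i\pi\Lambda|\le2\Lambda$ this equals $w/\Lambda-i\pi+o(1)$. Hence $S'$ has a zero $w_*=u+iv=i\pi\Lambda+o(\Lambda)$, and $\Lambda S''=1+o(1)$ for $|w-w_*|\le\Lambda$.

On the vertical line through $w_*$,
\[
\partial_t\,\mathrm{Re}\,S(u+it)=t\Bigl(\sum_j|u+it-\xi_j|^{-2}-\Lambda^{-1}\Bigr).
\]
The bracket decreases for $t>0$ and vanishes at $t=v$. On the horizontal line through $w_*$, the real part of the integral in (\ref{Sprime}) has the sign of $\mathrm{Re}\,w$, and the error is $o(|w|/\Lambda)$. Together with the estimate for $S''$, these facts give, for all real $t$,
\begin{align*}
\mathrm{Re}\,[S(u+it)-S(w_*)]&\le-c(|t|-v)^2/\Lambda,\\
\mathrm{Re}\,[S(u+t\pm iv)-S(w_*)]&\ge ct^2/\Lambda .
\end{align*}

In Eq.~(\ref{kernel}) we shift the integration to the line $\mathrm{Re}\,w=u$. We write the sum over $k$ as an integral in $z$ around the strip $|\mathrm{Im}\,z|<v$, correcting for the pole at $z=w$. Up to the factor $e^{(y^2-x^2)/2\Lambda}$, the kernel becomes
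\[
e^{u(x-y)/\Lambda}\,\frac{\sin(v(x-y)/\Lambda)}{\pi(x-y)}
+\frac1{(2\pi i)^2\Lambda}\int dw\oint dz\,\frac{e^{S(w)-S(z)+(zx-wy)/\Lambda}}{w-z}.
\]
By the two Gaussian bounds, the last term is $O(\Lambda^{-1/2})$ for bounded $x,y$. The first tends to the sine kernel. This proves Theorem~\ref{levels}(c).

\subsection{Eigenfunctions}

Let $\psi$ be one of the normalized eigenstates in Theorem~\ref{states}, and put $u=\Pi\psi$. By (\ref{unfold}), its level equals $h(\omega)$ with $y$ bounded. Proposition~\ref{key} with $a=0$ gives $\|Pe\|^2=p(1+b_{ee})=\frac13+o(1)$ for all $e$. The squared overlap of $\psi$ with a pair state is therefore $(3+o(1))|\langle e|\psi\rangle|^2$.

Lemma~\ref{alg}(ii) and Eqs.~(\ref{hmap}) and (\ref{Mprime}) give $\|u\|^2=Z/3+o(1)$. Outside the window, the same Lemma gives $\langle e|\psi\rangle\prec(\rho/L)\sqrt L/n=o(1)$.

Suppose that $\Lambda\le l^{-\varepsilon}$. We choose $L=\min(r^{1/12},l^{\varepsilon/4})$, which satisfies (\ref{Lcond}). Then $y_0=o(1)$ and $\rho\|F\Pi K\Pi\|\prec L\rho/n=o(1)$. So $Mu=0$ implies $\|(\diag(\zeta)-y)u\|=o(1)$. The smallest gap between the $\zeta_k$ in a bounded interval is bounded below in probability. Thus $u$ is concentrated on one component, up to $o(1)$ in norm. This proves Theorem~\ref{states}(a).

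Suppose that $\Lambda\ge l^\varepsilon$. The components of $u$ which are not inner are $O_\prec(L^{-1+1/40}\sqrt{TL})=o(1)$. By (\ref{rel}), the inner part obeys $\|(X-i)u\|\le C$. With the Schur complement formula this gives
\[
|u_k|^2\le C\,\mathrm{Im}\,(X-i)^{-1}_{kk}\le\frac C{\Lambda'\,Y_k^\dagger\,\mathrm{Im}(X^{(k)}-i)^{-1}\,Y_k}.
\]
Here $X^{(k)}$ is the minor without row and column $k$, and $Y_k$ is the corresponding column of $Y$. The two are independent.

Fix an integer $q>4/\varepsilon$. By the convergence to the sine process, with probability as close to one as we wish, $X$ has $q+1$ eigenvalues in a sufficiently large fixed interval. By interlacing, every minor then has $q$ of them. The quadratic form is then at least a constant times a sum of $q$ independent exponential variables. Such a sum is less than $\Lambda^{-1/2}$ with probability at most $\Lambda^{-q/2}$. A union bound over $k$ gives $\max|u_k|^2\le C\Lambda^{-1/2}$. This proves Theorem~\ref{states}(b).

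\section{Conclusions}
\label{con}

We have determined the local level statistics of EGUE(2) for four fermions in the energy range (\ref{range}). The Poisson statistics and the localization which Ref.~\cite{brw} associated with $2k\lesssim m$ do occur at $k=2$, $m=4$, near the edge of the spectrum. The localization is partial, with weight $Z$, and refers to the pair states selected by the interaction itself. Within the range (\ref{range}), Poisson statistics gives way to Wigner--Dyson statistics at level numbers of order $l\sim N^{1/4}$, and the crossover is explicit.

The effect requires large $l$. Keeping the exact value of $p$ replaces $Z$ by $3-3(1-p)I_2/I_1^2\approx Z-6/l$, which is positive only for $l$ above about $550$. We therefore do not offer it as an explanation of the anomalies seen numerically in small systems.

Our theorems say nothing about the centre of the spectrum, the orthogonal ensemble, or other values of $m$ and $k$. For $m=2k$ the number $3$ in the definition of $Z$ becomes $t=\frac12{2k\choose k}$, and $Z$ becomes $t-(t-1)I_2/I_1^2$. This is negative for all $k\ge3$. On the line $2k=m$ with $k\ge2$, the convergence condition of our series thus singles out the two--body force.

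\appendix

\section{Diagrammatic Estimate of the Effective Interaction}

Let $a$ be admissible and put $\theta_1=(1+\theta)/2$. We show that for every fixed integer $q\ge1$, all $t_0\le(\ln n)^2$ and large $n$,
\begin{equation}
\label{moment}
\overline{|\langle e|b(ab)^{t_0}|e'\rangle|^{2q}}\le(\ln n)^C\,(n^{\kappa-1}\theta_1^{t_0})^{2q}.
\end{equation}
In this Appendix, constants may depend on $q,\kappa,\theta$ and $C_0$.

The bound (\ref{moment}) implies Proposition~\ref{key}. By Cauchy's formula and Minkowski's inequality it extends to the supremum over $|z_1|,|z_2|\le\frac12$. Since $q$ is arbitrary, with overwhelming probability all these matrix elements are at most $n^{3\kappa/2-1}\theta_1^{t_0}$. For $t_0=\lfloor(\ln n)^2\rfloor$ this gives $\|(ab)^{t_0}\|\le n^{-10}$. So the spectral radius is less than one, and the remainder of the series (\ref{series}) is negligible.

\subsection{Diagrams}

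We extend $b$ by zero to $V\otimes V$. It is unchanged when the two factors are exchanged on either side. Multiplied by $n^{2q(1-\kappa)}$, the left side of (\ref{moment}) equals
\begin{equation}
\label{word}
\overline{\tr(a_1b\,a_2b\cdots a_Rb)},\qquad R=2q(t_0+1).
\end{equation}
Among the \emph{letters} $a_t$ there are $2q$ \emph{point letters}. These are the arrays $n^{1-\kappa}|e\rangle\langle e|$ and $n^{1-\kappa}|e'\rangle\langle e'|$, each with at most two non--zero entries. The other letters equal $a$ or $a^*$.

Write $a_{ij}=f_i+f_j+a^\circ_{ij}$ with $f_i=n^{-1}\sum_ja_{ij}$. Then $\sum f_i=0$, $|f_i|\le C_0$, all row sums of $a^\circ$ vanish, and $\tn{a^\circ}\le C$. Between two factors $b$ we may replace $a$ by $2f\otimes1+a^\circ$, and we expand (\ref{word}) accordingly. A letter $2f\otimes1$ is \emph{single} and has one \emph{slot}. A letter $a^\circ$ or a point letter is \emph{double} and has two slots. Let $\mu$ be the total number of slots.

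In the normalized norms, $\|2f\|_2^2+2\|a^\circ\|_2^2=2\|a\|_2^2$. We can thus choose weights $w_1\ge\|2f\|_2$ and $w_2\ge\|a^\circ\|_2$, bounded below by a positive constant, with
\begin{equation}
\label{weights}
w_1^2+2w_2^2=\theta_1^2 .
\end{equation}
Point letters have weight one. Let $w$ be the product of the weights of all letters.

Weingarten's formula~\cite{col17} expresses each term of (\ref{word}) as $\sum_\gamma\mathcal C(\gamma)\mathcal B(\gamma)$. The sum runs over the permutations of the slots, and
\[
\mathcal C(\gamma)=n^{\mu/2}\sum_\alpha\mathrm{Wg}(\alpha^{-1}\gamma)\,\mathcal A(\alpha).
\]
Here $\mathcal A(\alpha)$ is the product of the entries of the letters, summed over all indices that are constant on the cycles of $\alpha$. Theorem 3.2 and Lemma 3.3 of Ref.~\cite{col17} give, for $\mu^{7/4}\ll n$,
\begin{equation}
\label{wg}
|\mathrm{Wg}(\alpha^{-1}\gamma)|\le2n^{-\mu}(4/n)^j ,
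\end{equation}
where $j$ is the least number of transpositions leading from $\alpha$ to $\gamma$.

The factor $\mathcal B(\gamma)$ is $n^{-\mu/2}$ times the contraction of $R$ tensors $b$ along a directed graph, the \emph{diagram}. Its vertices $v_t$, with $t$ taken modulo $R$, are the factors $b$. Letter $t$ stands between $v_{t-1}$ and $v_t$. A slot of letter $t$ which $\gamma$ maps to a slot of letter $t'$ gives an edge $v_{t-1}\to v_{t'}$. A single letter $t$ gives in addition a \emph{fixed edge} $v_{t-1}\to v_t$. Each vertex has two incoming and two outgoing edges. We need the following terms.

\begin{itemize}
\item A \emph{chain} is a maximal run of vertices joined by fixed edges. There are $\mu-R\ge2$ chains, one for each double letter.
\item A \emph{cluster} is a connected component of the diagram. It is a union of chains. Let $k_1$ be the number of clusters with one chain. Let $z$ be the sum, over the other clusters, of the number of chains minus two.
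\item The two edges leaving $v_{t-1}$ form the \emph{left end} of letter $t$, and the two edges entering $v_t$ form its \emph{right end}. Passing from an edge to the other edge of the same end decomposes the diagram into closed \emph{curves}. Left and right ends alternate along a curve.
\item Two distinct letters $t,t'$ of the same kind, neither a point letter, form a \emph{rung} if every slot of $t$ forms a 2--cycle of $\gamma$ with a slot of $t'$. We then call them \emph{paired} and write $t'=\iota(t)$.
\item A \emph{ladder} is a maximal sequence of rungs $\{t+i,t'-i\}$, $i=0,1,\dots$. Let $R_0$ be the number of unpaired letters plus twice the number of ladders.
\end{itemize}

A double rung gives the two curves $v_{t-1}\rightrightarrows v_{t'}$ and $v_{t'-1}\rightrightarrows v_t$. A single rung gives the curve
\begin{equation}
\label{ring}
v_{t-1}\to v_t\leftarrow v_{t'-1}\to v_{t'}\leftarrow v_{t-1}.
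\end{equation}
If the diagram has no loop, that is, no edge from a vertex to itself, these curves are simple.

\subsection{The Coefficients}

We assign a cost to a cycle with $s$ slots of single letters and $d$ slots of double letters. If $s+d\ge2$, the cost is
\begin{equation}
\label{cost}
s+\kappa d-2+(1-\kappa)\min(d,2).
\end{equation}
A fixed point costs $1$ if it is single and $\kappa$ if it is double. Let $\mathrm{cost}(\gamma)$ be the sum over the cycles of $\gamma$. A 2--cycle costs nothing. Any other cycle costs between $\kappa/3$ and $1$ per slot.

\begin{lemma}
\label{coef}
$|\mathcal C(\gamma)|\le(CR)^{CR_0}\,w\,n^{-\mathrm{cost}(\gamma)/2}$.
\end{lemma}

\begin{proof}
By centring, $\mathcal A(\alpha)$ vanishes unless all fixed points of $\alpha$ belong to point letters. In each longer cycle we select two slots, taking double slots first. We bound each letter by its maximum over the indices of its unselected slots in such cycles, and we sum over the indices of the fixed points.

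Every remaining index occurs exactly twice. If it occurs twice in one letter, that letter contributes at most $Cn$. By repeated use of the Cauchy--Schwarz inequality, the other letters contribute at most their $\ell^2$ norms. A single letter gives $\sqrt n\,w_1$ if its slot is selected and $C$ otherwise. A letter $a^\circ$ gives $nw_2$ if both slots are selected and $Cn^{1-\kappa}$ otherwise. A point letter always gives at most $2n^{1-\kappa}$.

The permutations $\alpha$ and $\gamma$ differ on at most $2j$ slots. Constant factors therefore arise for at most $R_0+4j$ letters, and
\[
|\mathcal A(\alpha)|\le C^{R_0+j}\,w\,n^{\mu/2-\mathrm{cost}(\alpha)/2}.
\]

A transposition changes the cost by at most $2$. Indeed, when a cycle is split, the sum of the expressions (\ref{cost}) changes by an amount in $[-2,0]$. Each fixed point created adds a further amount in $[0,2]$. Two fixed points are created only from a 2--cycle, and then the first change is $-2$. Thus $\mathrm{cost}(\alpha)+2j\ge\max(\mathrm{cost}(\gamma),2j)$.

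There are at most $\mu^{2j}$ permutations at distance $j$ from $\gamma$. We sum over $j$, using (\ref{wg}) and $\mathrm{cost}(\gamma)\le2R_0$.
\end{proof}

\subsection{The Value of a Diagram}

Consider the ways of thickening a cluster to a ribbon graph, orientable or not, in which incoming and outgoing edges alternate around each vertex. Curves then cross at every vertex. The \emph{genus} of the cluster is the least Euler genus of such a ribbon graph. It vanishes exactly if one of them is planar. Let $\eta$ be the sum of the genera of all clusters.

\begin{lemma}
\label{value}
A diagram with a loop has $\mathcal B=0$. Any diagram with $R$ letters has $|\mathcal B|\le C^Rl^{\,k_1-z-\eta}$.
\end{lemma}

\begin{proof}
A loop is a partial trace of $b$. This operator commutes with the irreducible action of $U(l)$ on $V$ and has trace zero. It therefore vanishes.

On $(\mathbb C^l)^{\otimes4}$ we have
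\[
b=\frac1{24p}\sum_{\pi\in S_4}\mathrm{sgn}(\pi)\,\pi-\frac18\sum_{\pi\in S'}\mathrm{sgn}(\pi)\,\pi ,
\]
where $S'$ is the subgroup preserving the partition $\{12|34\}$. The total coefficient of $\pi$ is $O(1/l)$ on $S'$ and $O(1)$ elsewhere.

Each edge carries two strands. A choice of $\pi$ at every vertex contributes $l$ to the power of the number of closed strands. Multiplying $\pi\in S'$ by the transposition $(23)$ takes it out of $S'$ and changes this number by one, which the small coefficient compensates. So we may assume that no $\pi$ lies in $S'$. Then each incoming edge sends one strand to each outgoing edge, and the closed strands are the boundary components of an alternating ribbon graph.

By Euler's formula, a cluster with $s$ vertices has at most $s+2$ boundary components, less its genus. The factor $n^{-\mu/2}$ cancels one power of $l$ for each vertex and one for each chain.
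\end{proof}

Ladders can be summed exactly. Including its share of $n^{-\mu/2}$, a single rung maps the operator $X$ standing between its two letters to $1\otimes n^{-1}\tr_1X$. A double rung maps it to $n^{-2}\tr X$ times the identity, for either pairing of the slots. On operators on $V$ we define
\[
\Phi(X)=n^{-1}\tr_1\bigl(b(1\otimes X)b\bigr),\qquad\Phi_0(X)=n^{-1}(\tr X)\,1 .
\]
The map $\Phi$ is self--adjoint, preserves positivity and commutes with $U(l)$. Therefore $\Phi(1)=\beta1$ with $\beta=n^{-2}\tr\,b^2=1+O(1/l)$. It follows that $\Phi\Phi_0=\Phi_0\Phi=\beta\Phi_0$, and that the eigenvalues of $\Phi$ have modulus at most $\beta$.

A ladder with $u+1$ rungs contains $u$ factors $\Phi$, and one factor $\Phi_0$ for each double rung. If it has a double rung, it equals $\beta^u$ times one double rung. Otherwise it gives $\Phi^u$. The operators on $V$ split into three inequivalent irreducible representations of $U(l)$, the classes of rank $0,1,2$ of Ref.~\cite{brw}. So $\Phi$ has at most three distinct eigenvalues. Newton interpolation expresses $\Phi^u$ through $1,\Phi,\Phi^2$ with coefficients $O(R^2)$.

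Consequently $\mathcal B(\gamma)$ is a linear combination of the values of \emph{reduced} diagrams, in which every ladder has at most three rungs. The moduli of the coefficients add up to at most $(CR)^{CR_0}$. Each reduced diagram has between $R_0$ and $3R_0$ letters. It has the same point letters and the same cost as $\gamma$.

\subsection{Reduced Diagrams}

\begin{lemma}
\label{count}
In any diagram, $k_1$ and the number of unpaired letters are at most $C(\mathrm{cost}+z+1)$.
\end{lemma}

\begin{proof}
Call a cluster \emph{plain} if it has at most two chains and all slots of the letters with an end in it lie in 2--cycles. The other clusters contain at most $C(\mathrm{cost}+z)$ chains altogether. Call two clusters neighbours if a double letter has one end in each. This makes the set of clusters a connected graph, in which the degree of a cluster is at most twice its number of chains.

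Let a double letter have exactly one end in a plain cluster, and follow the curve through this end. Each edge arising from a 2--cycle has a twin, which joins the opposite ends of the same two letters. The twins trace a path in the neighbouring cluster. The curve cannot reach a single letter, since the fixed edge of that letter would connect the two clusters. It therefore passes through an even number of ends of double letters, all leading to the same neighbour.

A plain cluster contains at most four ends of double letters. So it has at most two neighbours. If it has two, then it has two chains, and its four ends lie on two curves of length two. The four letters then form two rungs, unless a point letter is involved.

In a connected graph, the number of nodes of degree one is at most two plus the sum of all degrees exceeding two. Hence all but $C(\mathrm{cost}+z+1)$ chains lie in plain clusters with two neighbours. This bounds $k_1$ and the number of unpaired double letters. The slot of an unpaired single letter either lies in no 2--cycle or forms one with a slot of an unpaired double letter. This bounds the rest.
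\end{proof}

\begin{lemma}
\label{loss}
A reduced diagram without loops and with $R'$ letters obeys
\[
\mathcal L:=\mathrm{cost}+\eta+z-k_1\ge\max(0,cR'-1).
\]
\end{lemma}

\begin{proof}
We use repeatedly that two simple closed curves in the plane cross an even number of times.

\emph{Step 1: clusters with one chain.} Let such a cluster have the vertices $v_0,\dots,v_{s-1}$. The letters $1,\dots,s-1$ are single, and $0$ and $s$ are distinct double letters. The permutation $\gamma$ maps the slots of the letters $1,\dots,s$ onto those of $0,\dots,s-1$. Each of the single slots therefore lies either in a cycle inside the chain, or on one of two paths from letter $s$ to letter $0$. In the second case it adds exactly $1$ to the cost of its cycle. Erasing all these single letters lowers the cost by a non--negative integer.

Suppose that this integer and the genus of the cluster both vanish. Then $v_{s-1}\rightrightarrows v_0$ is a curve, and the single letters are paired among themselves. So $s$ is odd, and $s\ge3$ because there are no loops. The curve of letter $1$ crosses $v_{s-1}\rightrightarrows v_0$ at $v_0$ and hence also at $v_{s-1}$. This gives $\iota(1)=s-1$. Its two remaining vertices are $v_1$ and $v_{s-2}$, so the same argument gives $\iota(2)=s-2$, and so on. We arrive at a rung formed by adjacent letters. Such a rung produces a loop, a contradiction.

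Let $\gamma'$ be the diagram obtained by erasing the single letters of all clusters with one chain. We have shown that $k_1\le\eta+\mathrm{cost}(\gamma)-\mathrm{cost}(\gamma')$. Thus $\mathcal L\ge\mathrm{cost}(\gamma')+z\ge0$. The diagram $\gamma'$ has the same $k_1$ and $z$. Lemma~\ref{count}, applied to $\gamma'$, gives $k_1\le C(\mathcal L+1)$. Therefore
\begin{equation}
\label{defect}
\mathrm{cost}+\eta+z+1\le C(\mathcal L+1).
\end{equation}

\emph{Step 2: the local structure.} Fix ribbon graphs of least genus. Call a vertex \emph{tame} if the ball of radius five around it is planar and contains only ends of paired letters. Degrees are bounded, and vertex--disjoint non--planar subgraphs each contribute at least one to $\eta$. By Lemma~\ref{count} and (\ref{defect}), at most $C(\mathcal L+1)$ vertices are not tame.

Let $v_t$ be tame. Let $\Gamma$ and $\Gamma'$ be the curves through it which belong to the letters $t$ and $t+1$. They cannot share four vertices, for they would then form a whole cluster without an end of a double letter. So they share exactly two. Comparing their vertices by means of (\ref{ring}) and the form of a double rung leaves four possibilities:
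\begin{itemize}
\item[(i)] $\iota(t+1)=\iota(t)-1$;
\item[(ii)] letter $t+1$ is single and $\iota(t)=t+2$;
\item[(iii)] letter $t$ is single and $\iota(t-1)=t+1$;
\item[(iv)] both letters are single and $\iota(t+1)=\iota(t)+1$.
\end{itemize}
In case (iv) the two common vertices are opposite on $\Gamma'$. The other two vertices of $\Gamma'$ then lie on different sides of $\Gamma$. A third curve must pass through both of them, and it crosses $\Gamma$ at the two remaining vertices of $\Gamma$. The three curves again form a whole cluster without an end of a double letter. So (iv) does not occur.

\emph{Step 3: counting.} We may assume $R'>8$. Case (i) cannot hold at three consecutive vertices, since the diagram is reduced. In cases (ii) and (iii), the vertex is adjacent to a single letter $u$ with $\iota(u-1)=u+1$. The ladder starting there ends with a rung $\{u-j,u+j\}$, where $j\le3$.

We claim that $v_{u+j}$ is not tame. Case (i) fails there because the ladder ends. Case (ii) would require $R'$ to divide $2j+2$. Case (iii) with $j\ge2$ would require $R'$ to divide $2j$. Case (iii) with $j=1$ would make $\{u-1,u+1\}$ and $\{u,u+2\}$ single rungs whose curves share the three vertices $v_{u-1},v_u,v_{u+1}$. All of these are impossible.

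So among any eight consecutive vertices one is not tame, and $R'\le C(\mathcal L+1)$.
\end{proof}

\subsection{Summation}

Lemmas~\ref{coef}, \ref{value} and \ref{loss} and the reduction of ladders give
\[
|\mathcal C(\gamma)\mathcal B(\gamma)|\le(CR)^{CR_0}\,w\,l^{-\max(0,\,cR_0-1)} .
\]
For given $R_0$, there are at most $(CR)^{CR_0}$ choices for the positions and kinds of the unpaired letters, the restriction of $\gamma$ to their slots, and the positions and lengths of the ladders. It remains to choose, for each rung, between one single and two double pairings. By (\ref{weights}), this gives a factor $\theta_1^2$ per rung in the sum over $w$. There are at least $(R-R_0)/2$ rungs. Since $R\le C(\ln n)^2$, the expression (\ref{word}) is bounded by
\[
\theta_1^R\sum_{R_0}(CR)^{CR_0}\,l^{-\max(0,\,cR_0-1)}\le(\ln n)^C\theta_1^R .
\]
This proves (\ref{moment}) and hence Proposition~\ref{key}.

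\end{document}
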